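\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}
\newcommand{\RRad}{\mathcal{R}}
\newcommand{\sens}{\mathcal{D}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\errsam}{\widehat{err}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\mmc}{mmc}
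\DeclareMathOperator{\Var}{Var}

\title{Generalisation without Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that is insensitive to compression inherits the generalisation guarantees of its compressed version. This paper asks about the converse: if a class of predictors generalises, must some approximation scheme compress it with small sensitivity? We let the scheme be stochastic, know the input distribution, and use approximating classes of any form. Our main findings are the following.
1) For radial predictors in any norm, beating a constant predictor by a fixed amount requires pseudo-dimension at least of the order of the squared cotype 2 constant of the norm. For every symmetric norm this is attained up to logarithmic factors.
2) Radial predictors in $\ell_p$ generalise at a dimension-free rate for every finite $p$, but they can be compressed independently of the dimension if and only if $p\le 2$. For $p>2$, no scheme of non-trivial sensitivity lowers their Rademacher complexity by more than a constant factor, at any sample size and in any dimension.
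3) Faster generalisation does not help: there are classes whose fat-shattering dimension grows arbitrarily slowly, and for which no stochastic scheme of finite pseudo-dimension does better than a constant predictor.
Approximability is therefore a strictly stronger property than learnability, and in natural examples it is governed by the geometry of the input space.
\end{abstract}

\section{Introduction}

Large predictors can often be replaced by much smaller ones with little change in their outputs. Quantisation, pruning and related techniques rely on this to fit trained models onto small devices \cite{Han}. The same observation has become a way to explain why large models generalise: one bounds the error of the small model, and then accounts for the difference between the two \cite{Arora,Suzuki}.

Turner and Kab\'an \cite{TK} developed this explanation for general hypothesis classes. They consider an approximation operator $A_\omega$, possibly depending on a random seed $\omega$, which maps a class $\Hil$ into an approximating class $\Hil_\omega$. The sensitivity of $f\in\Hil$ is $\sens_\omega(f)=\E_x|f(x)-A_\omega f(x)|$. For a $\rho$-Lipschitz loss with values in $[0,1]$ and a sample $S$ of size $m$, they show that with probability at least $1-\delta$ every $f\in\Hil$ satisfies
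\begin{equation}\label{TKbound}
\err(f)\le \E_\omega\errsam(A_\omega f)+\rho\E_\omega\sens_\omega(f)+2\rho\E_{\omega,S}\Rad_S(\Hil_\omega)+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\end{equation}
Here $\err$ and $\errsam$ are the true and empirical errors, and $\Rad_S$ is the empirical Rademacher complexity. In their analysis the operator is given.

We ask whether a good operator has to exist. \emph{If $\Hil$ generalises, can its members be approximated with small sensitivity from classes of bounded dimension, at least when randomisation is allowed?} The familiar examples suggest that they can. Kernel predictors of bounded norm are compressed by random projection, convex combinations by subsampling, and Lipschitz functions on a cube by rounding. In each case the dimension of the compressed class depends on the accuracy, and not on the number of parameters of the original predictor. A positive answer would be an analogue of the Johnson--Lindenstrauss lemma for every learnable class.

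We show that the answer is negative, already for a single radial basis unit, and we determine how far such units can be compressed.

\subsection{Contributions}
The results are organised as follows.
\begin{itemize}
\item Section \ref{sec:prelim} defines the schemes that we compete against. They include the deterministic and stochastic operators of \cite{TK}, as well as methods that fit the compressed model to the input distribution.

\item Section \ref{sec:lower} gives a lower bound on the Rademacher complexity of every scheme that approximates the radial predictors $x\mapsto\phi(\|x-w\|)$ of an arbitrary norm (Proposition \ref{prop:lower}). It implies that the pseudo-dimension must be at least of order $\kappa^2$, where $\kappa$ is the cotype 2 constant of the norm. Section \ref{sec:upper} shows that this is tight, up to logarithmic factors, for all symmetric norms (Proposition \ref{prop:sym}).

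\item Section \ref{sec:lp} compares this bound with the complexity of the uncompressed class in $\ell_p^d$. For $p>2$ the two agree up to constants, for all $m$ and $d$ (Proposition \ref{prop:lp}). Thus the class generalises at the dimension-free rate $m^{-1/p}$, while the least dimension of a useful approximating class is $d^{1-2/p}$ up to logarithmic factors. For $p\le2$ a constant dimension suffices (Corollary \ref{cor:dichotomy}).

\item Section \ref{sec:slow} shows that the only growth condition on the fat-shattering dimension that guarantees stochastic approximability is boundedness (Proposition \ref{prop:slow}). Section \ref{sec:margin} gives a tight result for classification (Proposition \ref{prop:margin}).
\end{itemize}
Our lower bounds concern the worst target and input distribution for a given scheme. They are consistent with the guarantees of \cite{TK}, which apply whenever the target at hand has low sensitivity.

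\subsection{Closest related work}
Learnability does imply compression when the compressed class may be built from the data. This is the case for sample compression schemes \cite{MY,HKS}, and for approximate description length, which is nearly equivalent to covering numbers for scalar-valued classes \cite{DK}. In \cite{TK}, and here, the approximating class is fixed before the data are seen, as a hardware format would be. Our order of quantifiers is that of the probabilistic dimension complexity of \cite{KMS}. That work considers linear approximating classes, whereas ours are arbitrary.

The nearest negative results concern disambiguation. Alon, Hanneke, Holzman and Moran \cite{AHHM} found a partial concept class of VC dimension one all of whose extensions to total concepts have infinite VC dimension. Recent work has sharpened the underlying construction \cite{Pabbaraju}, and has given proofs by Ramsey theory \cite{BKT} and by random graphs \cite{RandomGraphs}. These bounds on the VC dimension concern a single class that agrees with every defined label. They do not by themselves exclude a stochastic scheme, which for each seed may be wrong on a constant fraction of the pairs of predictor and input. Our bounds cover such schemes up to the trivial sensitivity $1/2$, and our main examples are total real-valued classes that are learnable at every accuracy.

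Balls with a margin are studied in \cite{ALMW} for general metric spaces, and in \cite{IJN} for $L_p$, where the exponent $\max\{2,p\}$ appears in the VC dimension. We do not claim the learnability of radial predictors as new, but our comparison needs their Rademacher complexity in both $m$ and $d$ with no logarithmic loss, which we prove. The work \cite{ALMW} also exhibits a learnable class with no embedding into a learnable Banach space. That obstruction is a very slow learning rate, while Proposition \ref{prop:slow} holds at the parametric rate.

On the technical side, we draw on the theory of sketching. Estimating $\ell_p$ distances requires of the order of $d^{1-2/p}$ bits \cite{SaksSun,BJKS}, the space needed for any symmetric norm is known up to logarithmic factors \cite{BBCKY}, and short sketches force linear embeddings \cite{AKR}. The random configuration in Lemma \ref{lem:walk} is modelled on the hard distribution for $\ell_\infty$ in \cite{BJKS}, and the upper bound of Proposition \ref{prop:sym} uses the algorithm of \cite{BBCKY}. A lower bound in bits limits the cardinality of an approximating class, and says nothing about classes with real parameters. Converting it by Sauer's lemma loses a factor of the logarithm of the domain size, which is at least of order $d$ for such a grid, and leaves a trivial bound. We bound the Rademacher complexity directly and avoid this loss.

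\section{Limits of approximability through cotype}

\subsection{Notations and preliminaries}\label{sec:prelim}

All predictors map an input domain $\X$ to $[0,1]$, and we assume measurability wherever an expectation is taken. The letters $c,C$ denote positive constants, which are absolute unless a subscript shows a dependence. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. For a class $\G$ and $S=(x_1,\dots,x_m)\in\X^m$, let
\[
\Rad_S(\G)\coloneqq\frac1m\E_\sigma\sup_{g\in\G}\sum_{i=1}^m\sigma_ig(x_i),\qquad \RRad_m(\G)\coloneqq\sup_{S\in\X^m}\Rad_S(\G).
\]
Points $x_1,\dots,x_n$ are $\gamma$-shattered by $\G$ if there are thresholds $r_i$ such that, for each $s\in\{\pm1\}^n$, some $g\in\G$ has $s_i(g(x_i)-r_i)\ge\gamma$ for all $i$. We then call $g$ high at $x_i$ if $s_i=1$, and low otherwise. The largest such $n$ is $\fat_\gamma(\G)$, and the pseudo-dimension is $\Pdim(\G)=\sup_{\gamma>0}\fat_\gamma(\G)$. We call $\G$ \emph{learnable} if $\RRad_m(\G)\to0$, which is equivalent to finiteness of $\fat_\gamma(\G)$ for all $\gamma>0$ \cite{ABCH}.

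If $\Pdim(\G)\le k$, where $k\ge1$, then Haussler's bound \cite{Haussler} states that for every probability measure $P$ and $\delta\in(0,1]$,
\begin{equation}\label{haussler}
\G\text{ contains a $\delta$-net in $L_1(P)$ with at most }e(k+1)(2e/\delta)^k\text{ elements.}
\end{equation}
Dudley's entropy integral then gives an absolute constant $C_0$ such that
\begin{equation}\label{dudley}
\RRad_m(\G)\le C_0\sqrt{k/m}.
\end{equation}
We also use the contraction, Khintchine and Efron--Stein inequalities; see \cite{BLM}.

\begin{defn}[Approximation scheme]
A scheme $A$ for $\Hil$ consists of a random seed $\omega$, a class $\Hil_\omega\subseteq[0,1]^\X$ for each $\omega$, and a rule that assigns a function $A_\omega^{D_x}f\in\Hil_\omega$ to each $f\in\Hil$ and each distribution $D_x$ on $\X$. Its sensitivity and its complexity are
\[
\sens(A)\coloneqq\sup_{f,D_x}\ \E_\omega\E_{x\sim D_x}|f(x)-A_\omega^{D_x}f(x)|,
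\qquad
\RRad_m(A)\coloneqq\sup_{S\in\X^m}\E_\omega\Rad_S(\Hil_\omega).
\]
Its dimension is $\sup_\omega\Pdim(\Hil_\omega)$. The scheme is \emph{oblivious} if the rule does not depend on $D_x$.
\end{defn}

The operators of \cite{TK} are the oblivious schemes. Our lower bounds hold for all schemes and use only finitely supported $D_x$, while our upper bounds use oblivious schemes. The restriction to $[0,1]$ is harmless, since clipping increases none of the three quantities above. Models stored in $k$ bits have dimension at most $k$, as do linear models on $k$ random features. A ReLU network with a fixed finite architecture and real weights has finite dimension \cite{AB}.

\begin{defn}[Approximability of a class]
For $k\ge1$, let $s_k(\Hil)$ be the infimum of $\sens(A)$ over schemes of dimension at most $k$. We call $\Hil$ \emph{approximable} if $s_k(\Hil)\to0$, and \emph{totally inapproximable} if $s_k(\Hil)=1/2$ for every $k$.
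\end{defn}

Replacing every predictor by the constant $1/2$ shows that $s_k(\Hil)\le1/2$ always holds. The next lemma shows that the worst-case sample in $\RRad_m(A)$ may be replaced by an i.i.d.\ sample, as in \eqref{TKbound}, at the cost of a factor of two.

\begin{lem}
Let $S\in\X^m$, and let $S'$ consist of $m$ independent uniform draws from $S$. Then $\E\Rad_{S'}(\G)\ge\frac12\Rad_S(\G)$ for every class $\G$.
\end{lem}

\begin{proof}
Let $W_i$ be the sum of the signs attached to the draws of index $i$, so that $m\E\Rad_{S'}(\G)=\E\sup_g\sum_iW_ig(x_i)$. Since $\E W_i^2=1$ and $\E W_i^4\le4$, H\"older's inequality gives $\E|W_i|\ge1/2$, and this mean does not depend on $i$. The vector $(W_i)$ has the law of $(\sigma_i|W_i|)$ with fresh signs $\sigma_i$. Apply Jensen's inequality conditionally on these signs.
\end{proof}

All our lower bounds start from the observation that a scheme of low sensitivity preserves the difference between two distributions on pairs of predictor and input.

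\begin{lem}\label{lem:dist}
Let $(f_a)$ be a finite family in $\Hil$, and let $\mu,\mu'$ be finitely supported distributions on pairs $(a,x)$. For every scheme $A$ there are functions $g_a^\omega\in\Hil_\omega$ such that
\[
\E_\omega\Big[\E_\mu g_a^\omega(x)-\E_{\mu'}g_a^\omega(x)\Big]\ \ge\ \E_\mu f_a(x)-\E_{\mu'}f_a(x)-2\sens(A).
\]
\end{lem}

\begin{proof}
Let $D_a$ be the conditional law of $x$ given $a$ under $\bar\mu=(\mu+\mu')/2$, chosen arbitrarily if $a$ has mass zero. Put $g_a^\omega=A_\omega^{D_a}f_a$. Replacing $f_a$ by $g_a^\omega$ changes the difference of the two means by at most $2\E_{\bar\mu}|f_a(x)-g_a^\omega(x)|$. Conditioning on $a$ shows that the expectation of this over $\omega$ is at most $2\sens(A)$.
\end{proof}

\subsection{The cost of approximating radial predictors}\label{sec:lower}

Let $(\X,\|\cdot\|)$ be a non-zero real normed space. Its class of radial predictors is
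\[
\Hil\coloneqq\{f_w\colon x\mapsto\phi(\|x-w\|)\ :\ w\in\X\},
\]
where the profile $\phi$ satisfies the following assumption.

\begin{ass}\label{ass:phi}
The function $\phi\colon[0,\infty)\to[0,1]$ is $L$-Lipschitz, with $\phi(0)=1$ and $\phi(r)=0$ for all $r\ge1$.
\end{ass}

The geometry of the norm enters through the quantities
\[
\beta_m\coloneqq\inf\Big\{\E_\sigma\Big\|\sum_{i=1}^m\sigma_iv_i\Big\| : \|v_1\|=\dots=\|v_m\|=1\Big\},
\qquad
\kappa\coloneqq\sup_{m}\frac{\sqrt m}{\beta_m}.
\]
Thus $\kappa$ is the cotype 2 constant for vectors of equal norm. It measures how much shorter a random signed sum can be than it is in Euclidean space.

\begin{prop}[Cotype lower bound]\label{prop:lower}
Under Assumption \ref{ass:phi}, every scheme $A$ for $\Hil$ with $\sens(A)\le t<1/2$ satisfies
\begin{equation}\label{eq:lower}
\RRad_m(A)\ \ge\ \frac{(1-2t)^2}{12L\,\beta_m}\qquad\text{for all }m\in\N.
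\end{equation}
In particular, the dimension of $A$ is at least $c(1-2t)^4\kappa^2/L^2$, and if $\kappa=\infty$ then $\Hil$ is totally inapproximable.
\end{prop}

For a deterministic oblivious scheme, the triangle inequality only gives $\RRad_m(A)\ge\RRad_m(\Hil)-t$. For a learnable class this becomes trivial as $m$ grows, and one might expect a coarse approximation to erase the fine variation that determines $\RRad_m(\Hil)$. In \eqref{eq:lower} the sensitivity enters as a constant factor instead. The reason is that the approximation must still fall from about $1$ to about $0$ as the centre moves away from the input. We divide this movement into short steps, and arrange for $m$ such steps to be taken independently on one sample.

To set this up, fix $J\in\N$ and $v_1,\dots,v_m\in\X$. Let $z_1,\dots,z_m$ be independent and uniform on $\{\frac1{2J},\frac3{2J},\dots,\frac{2J-1}{2J}\}$, independently of $\sigma$, and put
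\begin{equation}\label{config}
a_i\coloneqq z_i+\frac{\sigma_i}{2J},\qquad x_i\coloneqq\sum_{l\ne i}z_lv_l,\qquad S\coloneqq(x_1,\dots,x_m).
\end{equation}
The vector $a$ lies in the grid $\{0,\frac1J,\dots,1\}^m$. Write $a^{i\to u}$ for $a$ with its $i$-th entry replaced by $u$. With $I$ an independent uniform index, let $\mu_{\rm near}$ be the law of $(a^{I\to0},x_I)$, and let $\mu_{\rm far}$ be the law of $(a^{I\to1},x_I)$.

\begin{lem}\label{lem:walk}
For every class $\G$ and every family $(g_a)$ in $\G$ indexed by the grid,
\[
\E_{\mu_{\rm near}}g_a(x)-\E_{\mu_{\rm far}}g_a(x)\ \le\ 2J\E_S\Rad_S(\G).
\]
\end{lem}

\begin{proof}
Let $\Phi_i(u)=\E g_{a^{i\to u}}(x_i)$. The pair $((a_l)_{l\ne i},x_i)$ is independent of $(z_i,\sigma_i)$. Hence
\[
\E[-\sigma_ig_a(x_i)]=\E[-\sigma_i\Phi_i(a_i)]
=\frac1{2J}\sum_{j=1}^J\Big[\Phi_i\Big(\frac{j-1}J\Big)-\Phi_i\Big(\frac jJ\Big)\Big]
=\frac{\Phi_i(0)-\Phi_i(1)}{2J}.
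\]
Averaging over $i$, the left side of the lemma equals $2J\E\frac1m\sum_i(-\sigma_i)g_a(x_i)$. The sample $S$ depends only on $z$, so given $S$ the vector $-\sigma$ is uniform. Bounding the sum by its supremum over $\G$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take unit vectors $v_1,\dots,v_m$ and let $\beta=\E\|\sum_i\sigma_iv_i\|$. To a grid point $a$ attach the predictor with centre $w(a)=\sum_la_lv_l$. By \eqref{config},
\[
w(a^{i\to u})-x_i=uv_i+\xi_i,\qquad\text{where }\xi_i=\frac1{2J}\sum_{l\ne i}\sigma_lv_l .
\]
Jensen's inequality gives $\E\|\xi_i\|\le\beta/(2J)$. Also $|\phi(\|uv_i+\xi_i\|)-\phi(u)|\le L\|\xi_i\|$. Using this for $u=0$ and $u=1$,
\[
\E_{\mu_{\rm near}}f_{w(a)}(x)-\E_{\mu_{\rm far}}f_{w(a)}(x)\ge1-\frac{L\beta}J .
\]
Let $\Delta=1-2t$. Apply Lemma \ref{lem:dist}, and then Lemma \ref{lem:walk} to $\Hil_\omega$ for each $\omega$. Since the law of $S$ does not depend on $\omega$, we obtain
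\[
\Delta-\frac{L\beta}J\le2J\E_S\E_\omega\Rad_S(\Hil_\omega)\le2J\,\RRad_m(A).
\]
Choose $J=\lceil2L\beta/\Delta\rceil$. The left side is then at least $\Delta/2$. As $L\ge1$, $\beta\ge1$ and $\Delta\le1$, we have $J\le3L\beta/\Delta$, and so $\RRad_m(A)\ge\Delta^2/(12L\beta)$. Optimising over the vectors gives \eqref{eq:lower}. If $A$ has dimension $k$, then \eqref{dudley} and \eqref{eq:lower} give $C_0\sqrt k\ge\Delta^2\sqrt m/(12L\beta_m)$ for every $m$, and the remaining claims follow.
\end{proof}

\subsection{Attaining the bound for symmetric norms}\label{sec:upper}

A norm on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms, Orlicz norms, and the sum of a given number of largest absolute entries.

\begin{prop}[Optimal dimension for symmetric norms]\label{prop:sym}
Let $\|\cdot\|$ be a symmetric norm on $\R^d$ with $d\ge3$, let Assumption \ref{ass:phi} hold, and fix $t\in(0,1/2)$. The least dimension $k_t$ of a scheme for $\Hil$ with sensitivity at most $t$ satisfies
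\[
c_{t,L}\,\kappa^2\ \le\ k_t\ \le\ C_{t,L}\,\kappa^2(\ln d)^{C}.
\]
The upper bound is attained by an oblivious scheme that stores each predictor in this many bits, apart from the shared seed.
\end{prop}

So for these classes, real-valued parameters and knowledge of the input distribution together save at most a polylogarithmic factor over an oblivious finite code.

The proof uses the following result. For $j\le d$, let $b_j$ and $M_j$ be the maximum and the median of the norm on the Euclidean unit sphere of $\R^j\subseteq\R^d$, and let $\mmc\coloneqq\max_jb_j/M_j$. By \cite[Theorem 1.1]{BBCKY}, for every symmetric norm and $\eta>0$ there is a randomised one-pass algorithm with $\mmc^2\cdot\mathrm{poly}(\eta^{-1}\log d)$ bits of memory that has the following property. Given a polynomially long stream of polynomially bounded integer updates, of either sign, to the coordinates of a vector, it returns the norm of that vector up to a factor $1\pm\eta$ with probability at least $0.99$. Taking the median of $O(\log(1/\eta))$ copies raises the probability to $1-\eta$.

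\begin{proof}[Proof of Proposition \ref{prop:sym}]
The lower bound is part of Proposition \ref{prop:lower}. For the upper bound we first check that $\mmc\le C\kappa$. Fix $j$, and take a Euclidean unit vector in $\R^j$ of norm $b_j$. Let $v_1,v_2,\dots$ be independent uniformly random signed permutations of it within $\R^j$. They have norm $b_j$, mean zero and covariance $I_j/j$. By the central limit theorem and uniform integrability,
\[
\frac{b_j}{\kappa}\le\frac{b_j\beta_m}{\sqrt m}\le\frac1{\sqrt m}\E\Big\|\sum_{i=1}^m\sigma_iv_i\Big\|\ \longrightarrow\ \E\|G\|,\qquad G\sim N(0,I_j/j).
\]
Since $\E\|G\|_2\le1$, the limit is at most the mean of the norm on the sphere, and this mean is at most $CM_j$ \cite{MS}. Thus $b_j/M_j\le C\kappa$.

Rescale the space so that $\|e_1\|=1$. Then $\|y\|_\infty\le\|y\|\le d\|y\|_\infty$ for all $y$. Let $\eta=1/\lceil4L/t\rceil$. The seed consists of a uniformly shifted partition of $\R^d$ into cubes of side $d/\eta$, an independent uniform colour from $\{1,\dots,1/\eta\}$ for each cube, and the random choices of the streaming algorithm. For $y\in\R^d$, let $\bar y$ be the position of $y$ relative to the lower corner of its cube, with coordinates rounded down to multiples of $\eta/d$. In these units its entries are integers bounded by $d^2/\eta^2$.

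To compress $f_w$, store the colour of the cube of $w$, and the memory of the algorithm after it has read the entries of $-\bar w$. On input $x$, output $0$ if the cube of $x$ has a different colour. Otherwise continue the stream with the entries of $\bar x$, and apply $\phi$ to the resulting estimate of $\|\bar x-\bar w\|$. Given the seed, this predictor is determined by at most $C_{t,L}\kappa^2(\ln d)^C$ stored bits, which bounds $\Pdim(\Hil_\omega)$.

Fix $x$ and $w$. The event that they lie in different cubes contributes at most $\eta$ to the expected error. Indeed, if $\|x-w\|<1$ then it has probability at most $\|x-w\|_1\eta/d\le\eta$. If $\|x-w\|\ge1$ then $f_w(x)=0$, and an error on this event requires the two colours to coincide. When the cubes are the same, $\|\bar x-\bar w\|$ is within $\eta$ of $\|x-w\|$, and the algorithm fails with probability at most $\eta$. If it succeeds, the estimate and $\|x-w\|$ differ by at most $2\eta$ after truncation at $1$, so the error is at most $2L\eta$. The sensitivity is therefore at most $2\eta+2L\eta\le t$.
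\end{proof}

\section{Rademacher complexity of radial predictors in \texorpdfstring{$\ell_p$}{lp}}\label{sec:lp}

Proposition \ref{prop:lower} separates approximability from generalisation only if the uncompressed class does generalise. We now establish this for the $\ell_p$ norms. For $1\le p<\infty$ and $d\in\N\cup\{\infty\}$, let
\[
\Hil_{p,d}\coloneqq\big\{f_w\colon x\mapsto(1-\|x-w\|_p^p)_+\ :\ w\in\R^d\big\},
\]
where $\R^\infty$ denotes the finitely supported sequences. Assumption \ref{ass:phi} holds with $L=p$. Neither the inputs nor the centres are assumed to be bounded.

\begin{prop}[Approximation cannot lower the complexity]\label{prop:lp}
Let $2\le p<\infty$. For all $m\in\N$ and $d\in\N\cup\{\infty\}$,
\begin{equation}\label{eq:rate}
c_p\,\frac{\min\{m,d\}^{\frac12-\frac1p}}{\sqrt m}\ \le\ \RRad_m(\Hil_{p,d})\ \le\ C_p\,\frac{\min\{m,d\}^{\frac12-\frac1p}}{\sqrt m}.
\end{equation}
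Moreover, every scheme $A$ for $\Hil_{p,d}$ with $\sens(A)\le t<1/2$ satisfies
\begin{equation}\label{eq:rigid}
\RRad_m(A)\ \ge\ c_p(1-2t)^2\,\RRad_m(\Hil_{p,d}).
\end{equation}
\end{prop}

The upper bound in \eqref{eq:rate} is at most $C_pm^{-1/p}$ in every dimension. By \eqref{eq:rigid}, accepting a sensitivity as large as $0.49$ in \eqref{TKbound} improves the worst-case complexity term by at most a constant factor. This remains so if the scheme is tuned to $m$ and $d$. The consequence for approximability is a sharp change at $p=2$.

\begin{cor}[A dichotomy]\label{cor:dichotomy}
The class $\Hil_{p,\infty}$ is learnable for every $1\le p<\infty$.
\begin{enumerate}
\item If $p\le2$ it is approximable, and $s_{2r}(\Hil_{p,d})\le e/\sqrt r$ for all $r$ and $d$.
\item If $p>2$ it is totally inapproximable. For finite $d\ge3$ and $t\in(0,1/2)$, the least dimension of a scheme for $\Hil_{p,d}$ with sensitivity at most $t$ lies between $c_{p,t}\,d^{1-2/p}$ and $C_{p,t}\,d^{1-2/p}(\ln d)^C$.
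\end{enumerate}
\end{cor}

The first part is the standard method of random Fourier features with stable projections \cite{Indyk,RR}, and we include it to locate the threshold. We prove the upper bound in \eqref{eq:rate} first for a bounded region, and then combine the regions.

\subsection{Exploiting the coordinate structure of the norm}

Write $U\coloneqq\sqrt m\,\min\{m,d\}^{1/2-1/p}$. For $p\ge2$ this is non-decreasing in $m$, and at least $\sqrt m$.

\begin{lem}\label{lem:local}
Let $2\le p<\infty$, and suppose $\|x_i\|_p\le3$ for $i=1,\dots,m$. Then
\[
\E_\sigma\sup_{\|w\|_p\le2}\sum_{i=1}^m\sigma_i\|x_i-w\|_p^p\le C_pU.
\]
\end{lem}

\begin{proof}
For real $y,u$ let $h(y,u)=|y-u|^p-|y|^p-|u|^p$. For each coordinate $l$ let $Z_l(u)=\sum_i\sigma_ih(x_{il},u)$, so that $Z_l(0)=0$. We have
\[
\sum_i\sigma_i\|x_i-w\|_p^p=\sum_i\sigma_i\|x_i\|_p^p+\|w\|_p^p\sum_i\sigma_i+\sum_lZ_l(w_l).
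\]
The first two terms contribute at most $2^p\sqrt m$ to the expected supremum. In the third we replace the constraint by a penalty, which separates the coordinates:
\begin{equation}\label{penalty}
\sup_{\|w\|_p\le2}\sum_lZ_l(w_l)\le2^pU+\sum_l\sup_{u\in\R}\big[Z_l(u)-U|u|^p\big]
\le2^pU+\sum_l\int_\R\big(|Z_l'(u)|-U|u|^{p-1}\big)_+du .
\end{equation}
By the mean value theorem, $|\partial_uh(y,u)|\le p(p-1)|y|(|y|+|u|)^{p-2}$. Hence $Z_l'(u)$ is a Rademacher sum with standard deviation at most $C_p\max\{\alpha_l,\tau_l|u|^{p-2}\}$, where
\[
\alpha_l=\Big(\sum_i|x_{il}|^{2(p-1)}\Big)^{1/2},\qquad \tau_l=\Big(\sum_ix_{il}^2\Big)^{1/2}.
\]
Let $Y$ be a Rademacher sum with standard deviation at most $s$, and let $y>0$. Since $(|Y|-y)_+\le\min\{|Y|,|Y|^{p+1}/y^p\}$, Khintchine's inequality gives
\[
\E(|Y|-y)_+\le C_p\,\Theta(s,y),\qquad\text{where }\Theta(s,y)\coloneqq s\min\{1,(s/y)^p\}.
\]
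Note that $\Theta(Ks,y)\le K^{p+1}\Theta(s,y)$ for $K\ge1$. Let $p'=p/(p-1)$. Splitting the integrals at $u=(\alpha/U)^{1/(p-1)}$ and at $u=\tau/U$ respectively, we find
\[
\int_0^\infty\Theta(\alpha,Uu^{p-1})\,du\le2\alpha^{p'}U^{1-p'},\qquad
\int_0^\infty\Theta(\tau u^{p-2},Uu^{p-1})\,du\le2\tau^pU^{1-p}.
\]
So the expectation of \eqref{penalty} is at most
\[
C_pU\Big(1+(\|\alpha\|_{p'}/U)^{p'}+(\|\tau\|_p/U)^p\Big).
\]
It remains to bound the two norms by $C_pU$. The triangle inequality in $\ell_{p/2}$ gives $\|\tau\|_p^2\le\sum_i\|x_i\|_p^2\le9m$. As $p'\le2$, we have $\|\alpha\|_{p'}^{p'}\le\sum_{i,l}|x_{il}|^p\le3^pm$, so $\|\alpha\|_{p'}\le C_pm^{1-1/p}$. For finite $d$, H\"older's inequality and $2(p-1)\ge p$ also give
\[
\|\alpha\|_{p'}\le d^{\frac12-\frac1p}\|\alpha\|_2\le d^{\frac12-\frac1p}\,3^{p-1}\sqrt m .
\]
The smaller of these two bounds is at most $C_pU$.
\end{proof}

\subsection{Exploiting the local support of predictors}

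A union bound over the regions occupied by the sample would cost a logarithm. We avoid it by choosing the regions so that their variances have a bounded sum.

\begin{proof}[Proof of Proposition \ref{prop:lp}]
Fix $S=(x_1,\dots,x_m)$ and let $T(w)=\{i:\|x_i-w\|_p<1\}$. Then $f_w(x_i)=0$ for $i\notin T(w)$. We partition the centres with $T(w)\neq\emptyset$ greedily. At step $j$, choose a remaining centre $w^j$ that maximises $n_j=|T(w^j)|$, and remove the set $W_j$ of all remaining centres $w$ with $T(w)\cap T(w^j)\ne\emptyset$. The sets $T(w^j)$ are disjoint, so the process ends and $\sum_jn_j\le m$. Every $w\in W_j$ satisfies
\[
|T(w)|\le n_j,\qquad\|w-w^j\|_p\le2,\qquad T(w)\subseteq\{i:\|x_i-w^j\|_p\le3\}.
\]
Let $Y_j=\sup_{w\in W_j}\sum_i\sigma_if_w(x_i)$. Restrict the sum to the points within distance $3$ of $w^j$, and translate by $w^j$. The contraction inequality for $s\mapsto(1-s)_+$, followed by Lemma \ref{lem:local}, gives $\E Y_j\le C_pU$.

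Given $\sigma$, let $y$ attain the supremum in the closure of $\{(f_w(x_i))_i:w\in W_j\}$, so that $\sum_iy_i^2\le n_j$. Replacing $\sigma_i$ by an independent copy $\sigma_i'$ decreases $Y_j$ by at most $|\sigma_i-\sigma_i'|\,y_i$. The one-sided form of the Efron--Stein inequality therefore gives $\Var Y_j\le2n_j$. Consequently
\[
m\Rad_S(\Hil_{p,d})\le\E\max\{0,\max_jY_j\}\le C_pU+\Big(\sum_j\Var Y_j\Big)^{1/2}\le C_pU+\sqrt{2m}.
\]
This proves the upper bound in \eqref{eq:rate}.

For the lower bounds, let $n=\min\{m,d\}$, and let $v_1,\dots,v_m$ run cyclically through $e_1,\dots,e_n$. Each basis vector occurs at most $2m/n$ times, so Khintchine's inequality gives
\begin{equation}\label{betalp}
\beta_m\le\Big(\E\Big\|\sum_i\sigma_iv_i\Big\|_p^p\Big)^{1/p}\le n^{1/p}\sqrt{2pm/n}.
\end{equation}
By Proposition \ref{prop:lower}, $\RRad_m(A)\ge c_p(1-2t)^2n^{1/2-1/p}/\sqrt m$. Together with the upper bound this yields \eqref{eq:rigid}. The identity scheme, for which $t=0$, yields the lower bound in \eqref{eq:rate}.
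\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
Let $p>2$. Learnability follows from \eqref{eq:rate}. For $d=\infty$, \eqref{betalp} shows that $\kappa=\infty$, so Proposition \ref{prop:lower} gives total inapproximability. For finite $d$, it shows that $\kappa\ge c_pd^{1/2-1/p}$. Conversely $d^{1/p-1/2}\|y\|_2\le\|y\|_p\le\|y\|_2$, and $\E\|\sum_i\sigma_iv_i\|_2\ge c(\sum_i\|v_i\|_2^2)^{1/2}$ by the Khintchine--Kahane inequality, so $\kappa\le Cd^{1/2-1/p}$. Now apply Proposition \ref{prop:sym}.

Let $p\le2$, and let $\zeta$ have independent standard symmetric $p$-stable coordinates, so that $\E\cos\langle\zeta,y\rangle=\exp(-\|y\|_p^p)$. The function $\Lambda(s)=\min\{1,1+\ln\max\{s,1/e\}\}$ is non-decreasing and $e$-Lipschitz, and $f_w(x)=\Lambda(\exp(-\|x-w\|_p^p))$. The argument of $\Lambda$ is a positive definite kernel with unit diagonal, so contraction gives $\RRad_m(\Hil_{p,d})\le e/\sqrt m$. For independent copies $\omega=(\zeta_1,\dots,\zeta_r)$, put
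\[
A_\omega f_w(x)=\Lambda\Big(\frac1r\sum_{j=1}^r\cos\langle\zeta_j,x-w\rangle\Big).
\]
The average has variance at most $1/r$, so $\sens(A)\le e/\sqrt r$. As a function of $x$, it lies in the span of the $2r$ functions $\cos\langle\zeta_j,x\rangle$ and $\sin\langle\zeta_j,x\rangle$. Composition with a fixed non-decreasing function does not increase pseudo-dimension \cite{AB}, so $A$ has dimension at most $2r$.
\end{proof}

\section{Discussion and extensions}

\subsection{Fast generalisation does not restore approximability}\label{sec:slow}

The inapproximable classes above converge more slowly than $m^{-1/2}$, and the proof uses this. One might hope that every class with sufficiently small complexity has a stochastic approximation. The next result rules this out.

\begin{prop}\label{prop:slow}
Let $\psi\colon(0,\infty)\to[3,\infty)$ satisfy $\psi(\gamma)\to\infty$ as $\gamma\to0$. There is a totally inapproximable class $\Hil$ on a countable domain with $\fat_\gamma(\Hil)\le\psi(\gamma)$ for all $\gamma>0$.
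\end{prop}

If $\fat_\gamma(\Hil)\le k$ for all $\gamma$, then the identity scheme gives $s_k(\Hil)=0$. So the growth of $\psi$ cannot be dropped. When $\psi(\gamma)\le3+1/\gamma$, the entropy bound of \cite{MV} and Dudley's integral give $\RRad_m(\Hil)\le C/\sqrt m$. Rademacher complexity then cannot tell $\Hil$ from a class of finite dimension, and we need a different obstruction.

We use incidences between points and hyperplanes, whose spectral properties were also used to bound sign rank in \cite{AMY}. Fix $k\ge1$ and an odd prime $q$, and let $V=\mathbb F_q^{k+3}$. Define $B(y,z)=\mathbf 1[\langle y,z\rangle=1]$ on $V\times V$. Let $\nu_1$ and $\nu_0$ be uniform on the pairs with $\langle y,z\rangle=1$ and with $\langle y,z\rangle=-1$, respectively. Thus $B=1$ under $\nu_1$, and $B=0$ under $\nu_0$.

\begin{lem}\label{lem:base}
The rows of $B$ have VC dimension at most $k+3$. For every $\epsilon\in(0,1)$ there is $q$ such that every $M\colon V\times V\to[0,1]$ whose rows have pseudo-dimension at most $k$ satisfies $|\E_{\nu_1}M-\E_{\nu_0}M|\le\epsilon$.
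\end{lem}

\begin{proof}
Suppose a shattered set satisfies $\sum_i\lambda_iz_i=0$ with $\lambda_1\ne0$. A row equal to $1$ on the whole set shows that $\sum_i\lambda_i=0$. Then any row equal to $1$ on all $z_i$ with $i\ne1$ also equals $1$ on $z_1$, a contradiction. So shattered sets are linearly independent.

Let $N=q^{k+3}$ and $\chi(s)=\exp(2\pi\mathrm is/q)$. Consider the matrix
\[
\Sigma(y,z)=\mathbf 1[\langle y,z\rangle=1]-\mathbf 1[\langle y,z\rangle=-1]=\frac1q\sum_{s\ne0}\big(\chi(-s)-\chi(s)\big)\chi(s\langle y,z\rangle).
\]
For $s\neq0$ the matrix $(\chi(s\langle y,z\rangle))$ is $\sqrt N$ times a unitary matrix, so $\Sigma$ has operator norm at most $2\sqrt N$. Put $\delta=\epsilon/(4q)$, and apply \eqref{haussler} with the uniform measure on $V$. Replacing each row of $M$ by a nearest element of the net gives a matrix $M'$ with $\sum_{y,z}|M-M'|\le\delta N^2$, of rank at most $R=C_{k,\epsilon}q^k$. Its nuclear norm is at most $\sqrt R\,N$. The supports of $\nu_0$ and $\nu_1$ both have size $(N-1)N/q\ge N^2/(2q)$. Hence
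\[
|\E_{\nu_1}M-\E_{\nu_0}M|\le\frac{2q}{N^2}\big(\delta N^2+2\sqrt N\sqrt R\,N\big)=\frac\epsilon2+4\sqrt{\frac{C_{k,\epsilon}}q},
\]
which is at most $\epsilon$ for large $q$.
\end{proof}

Thus a class of dimension $k$ cannot detect $B$, although $B$ has dimension at most $k+3$. We now average $J$ copies of $B$, and restrict the supports so that only one copy at a time can take part in shattering. This confines the complexity to scales below $1/J$, while the predictors still take all the steps from $0$ to $1$.

\begin{lem}\label{lem:block}
For every $k\ge1$ there is $K_k<\infty$ with the following property. For every $J\in\N$ there is a finite class $\F$ on a finite domain such that
\begin{enumerate}
\item $\fat_\gamma(\F\cup\{0\})\le K_k$ for all $\gamma>0$, and $\fat_\gamma(\F\cup\{0\})\le3$ for $\gamma>\frac1{2J}$;
\item $s_k(\F)\ge\frac12-\frac1{2J}$.
\end{enumerate}
\end{lem}

\begin{proof}
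Take $q$ from Lemma \ref{lem:base} with $\epsilon=1/(2J^2)$. For $b\in V^J$ write $b_{<l}=(b_1,\dots,b_{l-1})$. Let $\Gamma$ be the vector space over $\mathbb F_2$ with one basis vector $e(l,b_{<l},y)$ for each $l\le J$, each $b_{<l}\in V^{l-1}$ and each $y\in V$. For $a,b\in V^J$ put
\[
\theta(a,b)=\sum_{l=1}^Je(l,b_{<l},a_l).
\]
Both the inputs $(b,h)$ and the indices $(a,r)$ of the predictors range over $V^J\times\Gamma$, and
\[
f_{a,r}(b,h)=\mathbf 1[h=r+\theta(a,b)]\cdot\frac1J\sum_{l=1}^JB(a_l,b_l).
\]
Call $\{(b,h):h=r+\theta(a,b)\}$ the \emph{carrier} of $(a,r)$. Distinct points of one carrier have distinct $b$.

Suppose $(b,h)$ lies on the carriers of both $(a,r)$ and $(a',r')$. Let $(b',h')$ be another point on the first carrier, and let $j$ be the first index with $b_j\ne b_j'$. We claim that
\begin{equation}\label{carrier}
(b',h')\text{ lies on the second carrier}\iff a_l=a_l'\text{ for all }l>j.
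\end{equation}
Indeed, the left side says that $\theta(a,b)+\theta(a',b)+\theta(a,b')+\theta(a',b')=0$. The terms with $l\le j$ cancel because $b_{<l}=b_{<l}'$. For $l>j$ these prefixes differ, so the four terms with index $l$ cancel exactly when $a_l=a_l'$.

\emph{Part 1.} Let $x_i=(b^i,h^i)$, for $i=1,\dots,n$, be $\gamma$-shattered, with $n\ge4$. All predictors are non-negative, so a predictor is positive wherever it is high. Hence all the points lie on the carrier of some $(a^*,r^*)$. Let $j$ be the first index at which $b^1,\dots,b^n$ do not all agree, and number the points so that $b^1_j\ne b^2_j$.

Consider any $f_{a,r}$ that is high at $x_1$ and $x_2$. By \eqref{carrier}, $a_l=a_l^*$ for all $l>j$. Every other $b^i$ first differs from $b^1$ at an index no smaller than $j$, so by \eqref{carrier} again all $n$ points lie on the carrier of $(a,r)$. Therefore
\begin{equation}\label{restrict}
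Jf_{a,r}(x_i)=\sum_{l<j}B(a_l,b_l^1)+B(a_j,b^i_j)+\sum_{l>j}B(a_l^*,b_l^i).
\end{equation}
The first sum does not depend on $i$, and the last does not depend on $(a,r)$.

These predictors must $\gamma$-shatter $x_3,\dots,x_n$. By Sauer's lemma, the middle term of \eqref{restrict} takes at most $(n-1)^{k+3}$ patterns on those points. For a fixed pattern, the set of points above their thresholds grows with the first sum, so there are at most $n-1$ such sets. Thus $2^{n-2}\le(n-1)^{k+4}$, which bounds $n$ in terms of $k$ alone. Next choose, among these predictors, $f$ high at $x_3$ and low at $x_4$, and $f'$ low at $x_3$ and high at $x_4$. By \eqref{restrict},
\[
4\gamma\le(f-f')(x_3)-(f-f')(x_4)\le2/J .
\]
So no four points are $\gamma$-shattered when $\gamma>1/(2J)$.

\emph{Part 2.} We use a hybrid argument. For $j=0,\dots,J$ define a law $\mu_j$ on pairs $((a,r),(b,h))$ as follows. Draw the pairs $(a_l,b_l)$ independently, from $\nu_1$ if $l\le j$ and from $\nu_0$ if $l>j$. Draw $r$ uniformly and independently, and set $h=r+\theta(a,b)$. Then $f_{a,r}(b,h)$ equals $0$ under $\mu_0$, and $1$ under $\mu_J$.

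Let $(g_{a,r})$ be any family in a class of pseudo-dimension at most $k$, and fix $j\ge1$. Under both $\mu_{j-1}$ and $\mu_j$, the variable $u=r+\sum_{l\le j}e(l,b_{<l},a_l)$ is uniform and independent of $(a,b)$, and
\[
r=u+\sum_{l\le j}e(l,b_{<l},a_l),\qquad h=u+\sum_{l>j}e(l,b_{<l},a_l).
\]
The first expression does not involve $b_j$, and the second does not involve $a_j$. Condition on $u$ and on $(a_l,b_l)_{l\ne j}$, whose joint law is the same in both cases. The index $(a,r)$ is then a function of $a_j$, and the input $(b,h)$ is a function of $b_j$. So $M(a_j,b_j)=g_{a,r}(b,h)$ is a matrix whose rows have pseudo-dimension at most $k$. Lemma \ref{lem:base} shows that the means of $g_{a,r}(b,h)$ under $\mu_j$ and $\mu_{j-1}$ differ by at most $\epsilon$.

Summing over $j$, the means under $\mu_J$ and $\mu_0$ differ by at most $1/J$. By Lemma \ref{lem:dist}, every scheme of dimension at most $k$ has $1-2\sens(A)\le1/J$.
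\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
For each $k$ choose $J_k\ge k$ such that $\psi(\gamma)\ge K_k$ whenever $\gamma\le1/(2J_k)$. This is possible because $K_k$ does not depend on $J$. Let $\F_k$ be the corresponding class from Lemma \ref{lem:block}. Let $\X$ be the disjoint union of their domains, extend every predictor by zero, and put $\Hil=\bigcup_k\F_k$.

A $\gamma$-shattered set lies in the domain of one $\F_k$, since some predictor is positive on all of it. There $\Hil$ restricts to $\F_k\cup\{0\}$. The set therefore has size at most $3$ if $\gamma>1/(2J_k)$, and at most $K_k\le\psi(\gamma)$ otherwise. Finally, a scheme for $\Hil$ restricts to a scheme for each $\F_n$, so for all $n\ge k$ we have $s_k(\Hil)\ge s_n(\F_n)\ge\frac12-\frac1{2n}$. Let $n\to\infty$.
\end{proof}

\subsection{Classification with a margin}\label{sec:margin}

Lemma \ref{lem:walk} also gives a tight statement about binary labels. Let $\X$ be the set of vectors in $\{0,\frac14,\frac34\}^d$ with exactly one zero entry, so that $N\coloneqq|\X|=d2^{d-1}$. For $w\in\{0,\frac12,1\}^d$, label $x$ by $1$ if $\|x-w\|_\infty\le\frac14$, and by $0$ if $\|x-w\|_\infty\ge1$. Leave the other labels undefined. A distribution on labelled points is \emph{realisable} if it is supported on the labelled points of one $w$.

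This partial class has VC dimension at most one, by the argument of \cite{ALMW}. Two points that some centre labels $1$ are within distance $\frac12$, so no centre labels one of them $1$ and the other $0$.

\begin{prop}\label{prop:margin}
Fix $t\in(0,1/2)$ and $d\ge2$. Let $k$ be the least integer for which there is a random class $\Hil_\omega\subseteq\{0,1\}^\X$, always of VC dimension at most $k$, with $\E_\omega\min_{g\in\Hil_\omega}\err(g)\le t$ for the zero-one loss and every realisable distribution. Then
\[
c(1-2t)^2\ln N\ \le\ k\ \le\ C_t\ln N .
\]
\end{prop}

For exact deterministic disambiguation a lower bound of order $\ln N$ is known. It is proved in \cite{RandomGraphs} by an orientation argument that is close in spirit to the case $J=2$ of Lemma \ref{lem:walk}. Proposition \ref{prop:margin} shows that this price is already due for a random class that only has to beat guessing by a fixed amount.

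\begin{proof}[Proof of Proposition \ref{prop:margin}]
Use \eqref{config} with $m=d$, $J=2$ and $v_i=e_i$, and take $w=a$. The label is always $1$ under $\mu_{\rm near}$, and always $0$ under $\mu_{\rm far}$. So the conditional laws $D_a$ in the proof of Lemma \ref{lem:dist} give realisable distributions. Let $g_a^\omega$ minimise the error in $\Hil_\omega$ on the one indexed by $a$. That proof, Lemma \ref{lem:walk} and \eqref{dudley} give $1-2t\le4C_0\sqrt{k/d}$. The lower bound follows since $\ln N\le2d$.

By \cite{AHHM}, a partial class of VC dimension at most one has a deterministic learner with expected error at most $t$ on every realisable distribution, using a number $n$ of examples that depends only on $t$. This learner has at most $(2N)^n$ possible outputs. They form a class of VC dimension at most $n\log_2(2N)$ with the required property.
\end{proof}

\section{Conclusions}

Approximability implies generalisation, and we have shown that the converse fails even for stochastic schemes that know the input distribution. (1) For radial predictors the obstruction is the cotype of the norm, whose square determines the optimal dimension for every symmetric norm up to logarithmic factors. (2) In $\ell_p$ with $p>2$ these predictors generalise independently of the dimension, yet they cannot be compressed to any fixed dimension, and approximation lowers their worst-case Rademacher complexity by at most a constant factor. (3) No unbounded growth condition on the fat-shattering dimension, however slow, guarantees approximability.

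Two questions remain. The first is whether the logarithmic factors in Proposition \ref{prop:sym} are needed. The second concerns norms that are not symmetric, for which we have only the lower bound. For these it would be interesting to know whether a scheme of bounded dimension always yields a sketch of bounded size, in which case the embedding theorem of \cite{AKR} would apply to it.

\begin{thebibliography}{99}

\bibitem{ABCH}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
{\em Journal of the ACM}, 44(4):615--631, 1997.

\bibitem{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In {\em FOCS}, 2021. arXiv:2107.08444.

\bibitem{AMY}
N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus VC dimension.
In {\em COLT}, 2016.

\bibitem{AKR}
A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn.
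Sketching and embedding are equivalent for norms.
{\em SIAM Journal on Computing}, 47(3):890--916, 2018.

\bibitem{AB}
M.~Anthony and P.~L. Bartlett.
{\em Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem{Arora}
S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang.
Stronger generalization bounds for deep nets via a compression approach.
In {\em ICML}, 2018.

\bibitem{ALMW}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine.
Margin in abstract spaces.
arXiv:2603.07221, 2026.

\bibitem{BJKS}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication complexity.
{\em Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{BBCKY}
J.~B{\l}asiok, V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, and L.~F. Yang.
Streaming symmetric norms via measure concentration.
In {\em STOC}, 2017.

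\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
{\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{BKT}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e.
Ramsey obstructions to disambiguation.
arXiv:2609.16359, 2026.

\bibitem{DK}
A.~Daniely and G.~Katzhendler.
Approximate description length, covering numbers, and VC dimension.
arXiv:2209.12882, 2022.

\bibitem{Han}
S.~Han, H.~Mao, and W.~J. Dally.
Deep compression: Compressing deep neural networks with pruning, trained quantization and Huffman coding.
In {\em ICLR}, 2016.

\bibitem{HKS}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Sample compression for real-valued learners.
In {\em ALT}, 2019.

\bibitem{Haussler}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
{\em Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

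\bibitem{Indyk}
P.~Indyk.
Stable distributions, pseudorandom generators, embeddings, and data stream computation.
{\em Journal of the ACM}, 53(3):307--323, 2006.

\bibitem{IJN}
G.~Ivanov, A.~Jung, and M.~Nasz\'odi.
The VC dimension of partial concept classes via Radon's theorem.
arXiv:2607.10751, 2026.

\bibitem{KMS}
P.~Kamath, O.~Montasser, and N.~Srebro.
Approximate is good enough: Probabilistic variants of dimensional and margin complexity.
In {\em COLT}, 2020.

\bibitem{MV}
S.~Mendelson and R.~Vershynin.
Entropy and the combinatorial dimension.
{\em Inventiones Mathematicae}, 152:37--55, 2003.

\bibitem{MS}
V.~D. Milman and G.~Schechtman.
{\em Asymptotic Theory of Finite Dimensional Normed Spaces}.
Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem{MY}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
{\em Journal of the ACM}, 63(3), 2016.

\bibitem{Pabbaraju}
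C.~Pabbaraju.
Optimal unambiguous DNFs and Alon--Saks--Seymour.
arXiv:2608.02533, 2026.

\bibitem{RR}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In {\em Advances in Neural Information Processing Systems}, 2007.

\bibitem{SaksSun}
M.~Saks and X.~Sun.
Space lower bounds for distance approximation in the data stream model.
In {\em STOC}, 2002.

\bibitem{RandomGraphs}
Separating online and private learnability using random graphs.
arXiv:2612.36889, 2026.

\bibitem{Suzuki}
T.~Suzuki, H.~Abe, and T.~Nishimura.
Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network.
In {\em ICLR}, 2020.

\bibitem{TK}
A.~J. Turner and A.~Kab\'an.
Approximability and generalisation.
arXiv:2203.07989, 2022. Journal version: PAC-learning with approximate predictors, {\em Machine Learning}, 2023.

\end{thebibliography}

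\end{document}
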